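Claude

*Autonomous unpublished manuscript*

Research Article

# Every Euclidean continuum is a cluster set of the inertial Tseng extragradient method with half-space projections

**Abstract:** Alakoya, Jolaoso and Mewomo proposed an inertial viscosity version of Tseng's method that projects only onto subgradient half-spaces. We ask which solution it selects when it does approach the solution set. We work in finite dimensions, with locally smooth data, regularly decaying viscosity parameters and a step size that the adaptive rule leaves unchanged. Under a spectral condition and three explicit inequalities, we find a local regime in which the iterates follow an obliquely projected flow along the solution set. Every smooth inward-pointing vector field on a ball arises in this way from a convex minimization problem. Consequently, for the parameters of those authors' experiments, every nonempty compact connected subset of $\mathbb R^l$ is congruent to the cluster set of the unstopped iteration, for some convex program in $\mathbb R^{2l+5}$ and all starting points in a nonempty open set. All the cluster points are solutions. In particular, the strong convergence theorem stated for the method is false.

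**Keywords:** extragradient method, half-space projection, viscosity selection, cluster set, edge of stability

**MSC 2020:** 65K15, 47J25, 90C25, 37N40

## 1 Introduction

Consider a real Hilbert space $H$, a monotone $L$-Lipschitz operator $A:H\to H$ and a set $C=\{x:h(x)\le0\}$, where $h$ is convex and continuous. The variational inequality problem (VIP) asks for $p\in C$ with

$$\langle Ap,y-p\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

We write $S$ for its solution set.

The extragradient method of Korpelevich [1] uses two projections onto $C$ per step. Tseng [2] replaced the second by an explicit correction. Moudafi's viscosity technique [3] adds a small multiple of a contraction $f$ in order to select the solution $x^\dagger=P_Sf(x^\dagger)$. Fukushima [4] replaced $C$ by a subgradient half-space. Alakoya, Jolaoso and Mewomo [5, Algorithm 3.8] combined these devices with inertia and the step size of Yang and Liu [6].

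**Algorithm 1.1.**

**Step 0.** Choose $x_0,x_1\in H$, $\lambda_1=\lambda>0$, $\mu\in(0,1)$, $\theta\ge0$ and $\{\beta_n\}\subset(0,1)$.

**Step 1.** Let $\alpha_n=\min\{\theta,\beta_n^2/\|x_n-x_{n-1}\|\}$ and $w_n=x_n+\alpha_n(x_n-x_{n-1})$. With $d_n\in\partial h(w_n)$, put
$$C_n=\{x:h(w_n)+\langle d_n,x-w_n\rangle\le0\},\qquad y_n=P_{C_n}(w_n-\lambda_nAw_n).$$

**Step 2.** Put
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\big(y_n+\lambda_n(Aw_n-Ay_n)\big),\qquad \lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\}.$$

Quotients with zero denominator mean $+\infty$. The rule for $\alpha_n$ is the admissible choice used in the experiments of [5], where

$$\lambda=0.9,\qquad\mu=\theta=0.6,\qquad\beta_n=\frac1{n+1},\qquad f(x)=\frac x5.\tag{2}$$

The original algorithm stops if $y_n=w_n$. Since we study limits, we let it run; see Remark 3.7.

With $C$ in place of $C_n$, the iterates converge to $x^\dagger$ [5, Theorem 3.7]. Theorem 3.13 of [5] asserts the same for the half-space version. Its proof reuses estimate (11) of that paper, which discards $-2\lambda_n\langle Ap,y_n-p\rangle$ for $p\in S$. This term can be positive when $y_n\notin C$. Related half-space methods [7,8] control it by restricting the step size in terms of a Lipschitz constant of $\nabla h$, which Step 2 never measures.

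One might still expect the conclusion to hold for runs that approach $S$. This leads to our question: *when Algorithm 1.1 does approach the solution set, which solution does it select?*

The closest earlier work concerns gradient descent at the edge of stability. Damian, Nichani and Lee [9] showed, for one critical eigenvalue and over a finite time window, that oscillations make gradient descent follow a trajectory projected orthogonally onto the linearly stable points. Cohen et al. [10] developed this picture into central flows. Berthier [11] gave a perturbative derivation that includes the slow variation of the oscillation energy. MacDonald et al. [12] proved convergence results near manifolds of minimizers by normal forms, without a viscosity term. This literature suggests that, for $f(x)=kx$, the limit should be the linearly stable solution of least norm.

That prediction also fails, even for convex minimization. We prove the following in finite dimensions.

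1. Under conditions (A1)–(A3) and (B1)–(B3) below, runs that enter certain open balls follow an explicit vector field on $S$, for as long as they stay in the region where the conditions hold (Theorem 3.4). The field is an *oblique* projection of $f(p)-p$. The operator $A$ need not be a gradient.
2. For $f(x)=kx$ and $\beta_n$ as in (A3), every smooth inward-pointing field on a ball of $\mathbb R^m$ is realized exactly by a convex program in $\mathbb R^{2m+3}$. An open set of runs follows it for all large $n$ (Theorem 3.6).
3. For the parameters (2), every nonempty compact connected subset of a Euclidean space is congruent to the cluster set of an open set of runs on some convex program (Theorem 3.9).

Our normal form is the standard one for period doubling [13]. The leading part of our Lyapunov function is the Lotka–Volterra energy used in [9]. Realizing arbitrary vector fields is a known way to exhibit complicated dynamics; see Poláčik [14] for parabolic equations. Bolte and Pauwels [15] obtained nonconvergence of other convex optimization methods by a different technique.

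## 2 Preliminaries

Smooth means $C^\infty$. A *continuum* is a nonempty compact connected set. The *cluster set* of a sequence is the set of its subsequential limits.

**Lemma 2.1.** [16] *Let $a_n\ge0$ and $a_{n+1}\le(1-\kappa_n)a_n+o(\kappa_n)$, where $\kappa_n\in(0,1)$ and $\sum\kappa_n=\infty$. Then $a_n\to0$.*

**Lemma 2.2.** [17] *Let $D\subset\mathbb R^d$ be nonempty, and let $g:D\to\mathbb R$ and $G:D\to\mathbb R^d$ satisfy*
$$g(x)\ge g(y)+\langle G(y),x-y\rangle+\frac1{2L}\|G(x)-G(y)\|^2\quad(x,y\in D).$$
*Then $g$ has a convex extension to $\mathbb R^d$ whose gradient is $L$-Lipschitz and equals $G$ on $D$.*

**Lemma 2.3.** *Let $g$ be $C^2$ on an open convex set $D'\subset\mathbb R^d$, with $0\preceq\nabla^2g\preceq LI$. Suppose that $\nabla g=0$ on a nonempty compact set $D_0\subset D'$. Then $g$ agrees near $D_0$ with a convex function on $\mathbb R^d$ whose gradient is bounded and $L$-Lipschitz.*

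**Proof.** For $x,y$ in a small compact neighborhood $D$ of $D_0$, the point $z=x-(\nabla g(x)-\nabla g(y))/L$ lies in $D'$. Hence
$$g(y)+\langle\nabla g(y),z-y\rangle\le g(z)\le g(x)+\langle\nabla g(x),z-x\rangle+\tfrac L2\|z-x\|^2,$$
which is the hypothesis of Lemma 2.2. The conjugate of the resulting extension is $1/L$-strongly convex. Restrict it to a closed ball containing $\nabla g(D)$ and conjugate again. The new function has a bounded $L$-Lipschitz gradient and is unchanged on $D$. □

## 3 Main results

From now on $H=\mathbb R^d$, and we assume:

**(A1)** $A$ is monotone and $L$-Lipschitz, $S\ne\emptyset$, and $\lambda L\le\mu$.

**(A2)** $h$ is convex and $\inf h<0$.

**(A3)** $\beta_n\to0$ and $1/\beta_{n+1}-1/\beta_n\to b\in[0,\infty)$.

Condition (A3) covers $\beta_n=(n+1)^{-r}$ for $0<r\le1$. It implies $\sum\beta_n=\infty$ and

$$\beta_n/\beta_{n+1}=1+b\beta_n+o(\beta_n).\tag{3}$$

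By (A1), $\lambda_n=\lambda$ for all $n$. Where $h$ is differentiable, the algorithm therefore reads $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tw_n$, with

$$Tx=x-\nu\nabla h(x)-\lambda Ay,\quad y=x-\nu\nabla h(x)-\lambda Ax,\quad \nu=\frac{\big(h(x)-\lambda\langle\nabla h(x),Ax\rangle\big)_+}{\|\nabla h(x)\|^2}.\tag{4}$$

Here $\nu=0$ if $\nabla h(x)=0$. We impose two local conditions.

**(B1)** $\Omega\subset S$ is an open subset of an affine subspace with direction space $E$. The maps $A,h,f$ are smooth near $\Omega$, and $A\neq0$ on $\Omega$.

By the Karush–Kuhn–Tucker conditions, $Tp=p$ and $\nu>0$ on $\Omega$. In particular, $T$ is smooth near $\Omega$.

**(B2)** There are smooth maps $\sigma:\Omega\to\mathbb R$ and $v:\Omega\to\mathbb R^d\setminus\{0\}$ with $DT(p)v(p)=\rho(p)v(p)$, where $\rho=-1-\sigma$. On $\Sigma=\{\sigma=0\}$, the eigenvalues $1$ and $-1$ of $DT(p)$ have algebraic multiplicities $\dim E$ and $1$, and all others have modulus less than $1$.

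We shrink $\Omega$ around $\Sigma$ whenever needed. The three groups of eigenvalues then have smooth spectral projections $P_+,P_-,P_0$. The ranges of $P_+$ and $P_-$ are $E$ and $\mathbb Rv$, and $DT\,P_0$ has spectral radius less than $1$. Define

$$F(p)=P_+(f(p)-p),\qquad\Gamma(p)=\tfrac12P_+D^2T(p)[v,v],\qquad T_\beta=\beta f+(1-\beta)T.$$

Thus $F$ is the drift caused by viscosity, and $\Gamma$ is the drift caused by oscillation along $v$.

**Lemma 3.1.** *There are smooth maps $\Phi_{ij}:\Omega\to\mathbb R^d$ and $\chi,\omega:\Omega\to\mathbb R$ such that*
$$\Phi(p,u,\beta)=p+uv+u^2\Phi_{20}+\beta\Phi_{01}+u^3\Phi_{30}+u\beta\Phi_{11},$$
$$p^+=p+\beta F+u^2\Gamma,\qquad u^+=-(1+\sigma-\chi u^2-\omega\beta)u$$
*satisfy $T_\beta\Phi(p,u,\beta)=\Phi(p^+,u^+,\beta)+O(u^4+\beta^2)$ as $u,\beta\to0$, locally uniformly in $p$.*

**Proof.** The coefficients of $1$ and $u$ agree. Those of $u^2,\beta,u^3,u\beta$ agree exactly when

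$$\begin{aligned}
(\rho^2I-DT)\Phi_{20}+\Gamma&=\tfrac12D^2T[v,v],\\
(I-DT)\Phi_{01}+F&=f(p)-p,\\
(\rho^3I-DT)\Phi_{30}+\chi v&=\tfrac16D^3T[v,v,v]+D^2T[v,\Phi_{20}]-\rho\,Dv\,\Gamma,\\
(\rho I-DT)\Phi_{11}+\omega v&=D^2T[v,\Phi_{01}]+(Df-DT)v-\rho\,Dv\,F.
\end{aligned}\tag{5}$$

Near $\Sigma$, the first two matrices are invertible on $\ker P_+$ and the last two on $\ker P_-$. So (5) has a unique smooth solution with $\Phi_{20},\Phi_{01}\in\ker P_+$ and $\Phi_{30},\Phi_{11}\in\ker P_-$. Taylor's theorem gives the remainder. □

With gradients taken along $E$, put

$$a=\langle\nabla\sigma,F\rangle,\quad\gamma=-\langle\nabla\sigma,\Gamma\rangle,\quad c=\frac a\gamma,\quad X=F+c\Gamma,$$
$$Q=2c\chi+\langle\nabla c,\Gamma\rangle,\qquad\Delta=Q-2a-\frac b2.\tag{6}$$

On $\Sigma$, the field $X$ is the projection of $F$ along $\Gamma$ onto the tangent space of $\Sigma$. Our last condition is:

**(B3)** $a>0$, $\gamma>0$ and $\Delta>0$ on a compact set $\Sigma_0\subset\Sigma$.

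The first two inequalities say that viscosity pushes toward unstable solutions while oscillation pushes back. The third will make this balance stable.

Let $\pi(p)$ be the point reached from $p$ by flowing along $\Gamma/\gamma$ for time $\sigma(p)$. Fix a compact neighborhood $\Omega_0$ of $\Sigma_0$ in $\Omega$ near which $\pi$ is defined and $a,\gamma,\Delta>0$. Then $\pi$ is smooth, takes values in $\Sigma$, and satisfies

$$\|\pi(p)-p\|=O(|\sigma(p)|),\qquad D\pi\,\Gamma=0,\qquad D\pi\,F=X\ \text{ on }\Sigma.\tag{7}$$

The norms $\|r\|_p=\big(\sum_{i\ge0}\|(DT(p)P_0)^ir\|^2\big)^{1/2}$ depend continuously on $p$. In these norms $DT(p)P_0$ is a contraction, uniformly on $\Omega_0$.

Put $\varepsilon_n=\sqrt{\beta_n}$ and $g_0=\frac12\big(b-2\omega-\langle\nabla c,F\rangle/c-Q\big)$. To a representation

$$x_n=\Phi(p_n,u_n,\beta_n)+r_n,\qquad\|r_n\|_{p_n}\le\varepsilon_n^{7/2},\qquad u_n\ne0,\tag{8}$$

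we attach the variables
$$\eta_n=\frac{\sigma(p_n)}{\varepsilon_n}+\varepsilon_ng_0(p_n),\qquad\zeta_n=\ln\frac{u_n^2}{c(p_n)\beta_n}.$$
We call the representation *admissible* if $p_n\in\Omega_0$ and $|\eta_n|,|\zeta_n|\le1$. In that case $\sigma(p_n)=O(\varepsilon_n)$ and $|u_n|\asymp\varepsilon_n$.

The estimates in the next two lemmas are uniform over admissible representations as $n\to\infty$. Symbols without an index refer to time $n$.

**Lemma 3.2.** *If $n$ is large and $x_n$ has an admissible representation, then $x_{n+1}$ has a representation (8) with*

$$p_{n+1}=p^++O(\varepsilon^{7/2}),\qquad u_{n+1}=u^++O(\varepsilon^{7/2}).\tag{9}$$

*Moreover,*

$$\begin{aligned}
\eta_{n+1}&=\eta-\varepsilon a(e^\zeta-1)+\tfrac12b\beta\eta+o(\beta),\\
\zeta_{n+1}&=\zeta+2\varepsilon\eta-\beta\big(\eta^2+Q(e^\zeta-1)\big)+o(\beta).
\end{aligned}\tag{10}$$

**Proof.** We have $\|w_n-x_n\|\le\varepsilon^4$ and $\beta_{n+1}-\beta_n=O(\varepsilon^4)$. Lemma 3.1 therefore gives
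$$x_{n+1}=\Phi(p^+,u^+,\beta_{n+1})+DT(p)r+O(\varepsilon^4).$$
Write $P_-r=\tau v$, and set $p_{n+1}=p^++P_+r$ and $u_{n+1}=u^++\rho\tau$. Then (9) holds, and the new remainder is $r_{n+1}=DT(p)P_0r+O(\varepsilon^4)$. Uniform contraction, continuity of the norms and $\varepsilon_{n+1}/\varepsilon_n\to1$ give the bound in (8).

Since $u^2=c\beta e^\zeta$, equation (9) yields
$$\sigma(p_{n+1})=\sigma-\beta a(e^\zeta-1)+O(\varepsilon^{7/2}).$$
Divide by $\varepsilon_{n+1}$ and use (3). The term $\varepsilon g_0(p)$ changes by $O(\varepsilon^3)$, so the first line of (10) follows. Taking logarithms in (9) gives
$$\zeta_{n+1}-\zeta=2\sigma-\sigma^2-2\chi c\beta e^\zeta-2\omega\beta-\frac\beta c\langle\nabla c,F+ce^\zeta\Gamma\rangle+b\beta+o(\beta).$$
Substituting $\sigma=\varepsilon\eta-\beta g_0$ gives the second line. □

Put $g_1=\langle\nabla a,X\rangle/a$ and $g_2=Q+(b-g_1)/2$. Define
$$\mathcal I_1=a^{-1/2}\eta^2,\quad\mathcal I_2=a^{1/2}(e^\zeta-1-\zeta),\quad\mathcal I=\mathcal I_1+\mathcal I_2,\quad\mathcal L=\mathcal I-\tfrac12\varepsilon a^{-1/2}g_2\eta\zeta.$$
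For $|\eta|,|\zeta|\le2$ and large $n$,

$$\mathcal L=(1+O(\varepsilon))\,\mathcal I\asymp\eta^2+\zeta^2.\tag{11}$$

**Lemma 3.3.** *There are $\kappa_0,\mathcal L_*>0$ with the following property. If $n$ is large, the representation of $x_n$ is admissible and $\mathcal L_n\le\mathcal L_*$, then*
$$\mathcal L_{n+1}\le(1-\kappa_0\beta_n)\mathcal L_n+o(\beta_n)\le\mathcal L_*,\qquad|\eta_{n+1}|,|\zeta_{n+1}|\le1.$$

**Proof.** First hold $a$ fixed. By (10), the increments of $\mathcal I_1$ and $\mathcal I_2$ are, up to $o(\beta)$,
$$a^{-1/2}\big[-2\varepsilon a\eta(e^\zeta-1)+b\beta\eta^2+\beta a^2(e^\zeta-1)^2\big]$$
and
$$a^{1/2}\big[2\varepsilon\eta(e^\zeta-1)-\beta(e^\zeta-1)\big(\eta^2+Q(e^\zeta-1)\big)+2\beta\eta^2e^\zeta\big].$$
The terms of order $\varepsilon$ cancel. Next, $a(p_{n+1})/a=1+\beta g_1+O(\beta|\zeta|)+o(\beta)$. Up to $O(\beta\mathcal I^{3/2})+o(\beta)$, the full increment of $\mathcal I$ is thus
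$$\beta\big[(b+2a-\tfrac12g_1)\mathcal I_1+(2a-2Q+\tfrac12g_1)\mathcal I_2\big]=\beta\big[-\Delta\,\mathcal I+g_2(\mathcal I_1-\mathcal I_2)\big].$$
Again by (10),
$$\eta_{n+1}\zeta_{n+1}-\eta\zeta=2\varepsilon a^{1/2}(\mathcal I_1-\mathcal I_2)+O(\varepsilon\mathcal I^{3/2})+O(\beta),$$
while $\varepsilon a^{-1/2}g_2$ changes by $O(\varepsilon^3)$. Hence
$$\mathcal L_{n+1}-\mathcal L_n=-\beta\,\Delta(p_n)\,\mathcal I+O(\beta\mathcal I^{3/2})+o(\beta).$$
Take $\kappa_0=\frac12\min_{\Omega_0}\Delta$ and $\mathcal L_*$ small. Then (11) gives the asserted bounds on $\mathcal L_{n+1}$. Finally, (10) gives $|\eta_{n+1}|,|\zeta_{n+1}|\le2$, and (11) improves this bound to $1$ when $\mathcal L_*$ is small. □

We can now describe the motion along the solution set.

**Theorem 3.4.** *Assume (A1)–(A3) and (B1)–(B3). There are $M,N_0$ such that, for all $N\ge N_0$ and $q\in\Sigma_0$, some open ball $\mathcal B_N(q)\subset\mathbb R^d$ has the following property. Every run of Algorithm 1.1 with $x_N\in\mathcal B_N(q)$ admits points $q_n\in\Sigma$, with $q_N=q$, such that*

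$$\|x_n-q_n\|\le M\beta_n^{1/2},\qquad\|q_{n+1}-q_n-\beta_nX(q_n)\|\le M\beta_n^{3/2},\qquad y_n\ne w_n\tag{12}$$

*whenever $q_N,\dots,q_n\in\Sigma_0$. If $q_n$ never leaves $\Sigma_0$, then*
$$x_n=q_n+(-1)^{n-N}\sqrt{c(q_n)\beta_n}\;v(q_n)+o(\beta_n^{1/2}).$$

**Proof.** Put $p_N=q$ and $u_N=\sqrt{c(q)\beta_N}$. Let $\mathcal B_N(q)$ have center $\Phi(p_N,u_N,\beta_N)$ and radius $\beta_N^2$. For large $N$, each point of this ball has an admissible representation with $\mathcal L_N=O(\beta_N)\le\mathcal L_*$.

Suppose that the representation at time $n$ is admissible, that $\mathcal L_n\le\mathcal L_*$, and that $q_n:=\pi(p_n)\in\Sigma_0$. By (7) and (9), the points $x_n$, $p_n$ and $p_{n+1}$ are within $O(\varepsilon_n)$ of $q_n$. In particular, $p_{n+1}\in\Omega_0$. By Lemmas 3.2 and 3.3, the next representation is admissible and $\mathcal L_{n+1}\le\mathcal L_*$. Furthermore,
$$q_{n+1}=q_n+\beta_nD\pi(p_n)F(p_n)+O(\varepsilon_n^{7/2})=q_n+\beta_nX(q_n)+O(\varepsilon_n^3).$$
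Also $Tw_n-w_n=-2u_nv(p_n)+O(\beta_n)\ne0$, so $y_n\ne w_n$. This proves (12) by induction.

If the induction never ends, Lemmas 2.1 and 3.3 give $\eta_n,\zeta_n\to0$. The signs of $u_n$ alternate by (9). The expansion now follows from (7) and (8). □

We next show that convexity places no restriction on $X$. Write points of $\mathbb R^{2m+3}$ as $x=(t,U,\ell)$, where $t=(\xi,s)\in\mathbb R^m\times\mathbb R$, $U\in\mathbb R^{m+1}$ and $\ell\in\mathbb R$. Let $\iota(\xi)=(\xi,1,0,0)$.

**Lemma 3.5.** *Let $\lambda>0$, $\mu\in(0,1)$, $b\ge0$, $R>0$ and $f(x)=kx$ with $0\le k<1$. Let $Y:\mathbb R^m\to\mathbb R^m$ be smooth. There are convex functions $\varphi,h$ on $\mathbb R^{2m+3}$ with Lipschitz gradients such that, for $A=\lambda^{-1}\nabla\varphi$:*

1. *(A1) and (A2) hold, $C$ is compact, and $0\in S$;*
2. *(B1)–(B3) hold with $\Sigma_0=\{\iota(\xi):\|\xi\|\le R\}$, and $X(\iota(\xi))=(Y(\xi),0,0,0)$ on $\Sigma_0$;*
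3. *$T$ is continuous and $Tx-x/2$ is bounded on $\mathbb R^{2m+3}$.*

**Proof.** *Step 1: local formulas.* Let $\Omega=\{(t,0,0):\|\xi\|<R+1,\ |s|<2\}$. Near $\Omega$ we shall have $\varphi=\psi_1+\ell$ and $h=\psi_2-\ell$, where

$$\psi_1(t,U)=\tfrac12\langle U,J(t)U\rangle+\tfrac\Lambda4\|U\|^4,\qquad\psi_2(t,U)=\tfrac12\langle U,K(t)U\rangle.\tag{13}$$

The symmetric matrices $J,K$ will be defined on $D=\{t:\|\xi\|\le R+2,\ |s|\le3\}$, and $\Lambda\ge0$ will be chosen in Step 5.

Formula (4) gives $\nu=1-\ell+O(\|U\|^2)$. Writing $\bar x=(t,U)$, we get

$$Tx=\big(\bar x-\nu\nabla\psi_2(\bar x)-\nabla\psi_1(\bar y),\ \ell-1+\nu\big),\qquad\bar y=\bar x-\nu\nabla\psi_2(\bar x)-\nabla\psi_1(\bar x).\tag{14}$$

Hence, on $\Omega$,
$$DT=\operatorname{diag}\big(I,\ I-(I-J)(J+K),\ 0\big).$$
For $v=(0,V,0)$, put $W=(I-J-K)V$. The coefficient of $u^2$ in the $t$-component of $T(p+uv)$ is

$$\Gamma_i=-\tfrac12\big(\langle V,(\partial_iK)V\rangle+\langle W,(\partial_iJ)W\rangle\big),\qquad i=1,\dots,m+1.\tag{15}$$

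*Step 2: the spectrum.* Let $G(t)$ be the symmetric matrix, linear in $t$, with $\langle U,G(t)U\rangle=U_{m+1}\langle t,U\rangle$. Let $V(\xi)=(\vartheta(\xi),1)$, where the smooth map $\vartheta$ is chosen in Step 3. Let $\Pi(\xi)$ be the orthogonal projection onto $V(\xi)^\perp$. For $j=\mu/2$ and small $\delta>0$, define
$$J=jI-\delta^2G(t)+\delta^3\|t\|^2I,\qquad B=(I-J)^{-1},\qquad K=2B-J-\delta^4\big(\Pi+(s-1)B\big).$$
The middle block of $DT$ becomes

$$-\big(1+\delta^4(1-s)\big)I+\delta^4(I-J)\Pi.\tag{16}$$

The matrix $(I-J)\Pi$ is similar to a positive semidefinite matrix of rank $m$ and norm at most $1$. Its right and left kernels are spanned by $V$ and $BV$. Thus (B2) holds with $\sigma=\delta^4(1-s)$ and $\Sigma=\Omega\cap\{s=1\}$. The projection $P_+$ extracts the $t$-component, and
$$P_-(t,U,\ell)=\frac{\langle BV,U\rangle}{\langle BV,V\rangle}\,v.$$

*Step 3: the vector field.* On $\Sigma$ we have $W=(I-2B)V$. Differentiating $\Pi V=0$ gives $\langle V,(\partial_i\Pi)V\rangle=0$. So no derivative of $\vartheta$ occurs in (15).

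Put $\kappa=1/(1-j)>1$. We have $\partial_iB=B(\partial_iJ)B$, $B=\kappa I+O(\delta^2)$ and $\langle V,(\partial_iG)V\rangle=V_i$. At $s=1$, formula (15) therefore becomes
$$\Gamma=\delta^2\big[(3\kappa^2-2\kappa)(\vartheta,1)+\delta\,\mathcal E(\xi,\vartheta,\delta)\big],$$
where $\mathcal E$ is smooth, including at $\delta=0$. Write $\Gamma=(\Gamma_\xi,\Gamma_s)$ and consider the equation

$$\frac{\Gamma_\xi}{\Gamma_s}=\xi+\frac{Y(\xi)}{1-k}.\tag{17}$$

At $\delta=0$ its left side reduces to $\vartheta$. By the implicit function theorem and compactness, (17) has a solution $\vartheta$ that is smooth in $(\xi,\delta)$ for $\|\xi\|\le R+2$ and $|\delta|$ small. In particular, $\Pi$ is bounded in $C^2$ uniformly in $\delta$, and $\Gamma_s>0$ for small $\delta>0$.

Since $F(p)=-(1-k)p$, on $\Sigma$ we get
$$a=\delta^4(1-k)>0,\qquad\gamma=\delta^4\Gamma_s>0,\qquad c=(1-k)/\Gamma_s.$$
Equation (17) now says that $X=(Y,0,0,0)$.

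*Step 4: convexity.* Let $\Xi$ be $J$ or $K$, and let primes denote derivatives along a unit vector in $t$-space. Uniformly on $D$,
$$\Xi=c_0I+O(\delta^2),\qquad\Xi'=O(\delta^2),\qquad\Xi''=2c_1\delta^3I+O(\delta^4).$$
Here $(c_0,c_1)=(j,1)$ for $J$ and $(2\kappa-j,2\kappa^2-1)$ for $K$. All four constants are positive. Fix $\delta$ so small that $J\prec\mu I$ and, for both matrices,
$$\Xi\succ0,\qquad\tfrac12\Xi''\succ\Xi'\Xi^{-1}\Xi'.$$
Completing the square gives
$$\langle\dot U,\Xi\dot U\rangle+2\langle\dot U,\Xi'U\rangle+\tfrac12\langle U,\Xi''U\rangle\ge0\quad\text{for all }U,\dot U.$$
Thus $\psi_1$ and $\psi_2$ are convex on $D\times\mathbb R^{m+1}$.

*Step 5: the inequality $\Delta>0$.* By (14), $DT$ and $D^2T$ on $\Omega$ do not depend on $\Lambda$. Neither do $a,c,\Gamma,\Phi_{20}$. In the $U$-component of $T(p+uv)$, the quartic term contributes $\Lambda(\|V\|^2JV-\|W\|^2W)$ to the coefficient of $u^3$. By (5), $\chi=\chi_0+\Lambda\chi_1$ on $\Sigma$, where $\chi_0$ is independent of $\Lambda$ and
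$$\chi_1=\frac{\|V\|^2\langle BV,JV\rangle+\|W\|^2\langle BV,(2B-I)V\rangle}{\langle BV,V\rangle}.$$
This is positive, because $B$ and $J$ commute, $J\succ0$ and $B\succ I$. Fix $\Lambda$ so large that $\Delta>0$ on $\Sigma_0$.

*Step 6: global functions.* For $t\in D$ and small $\|U\|$ we have $\nabla^2\psi_1\preceq\mu I$. By Lemma 2.3, we can replace $\psi_1,\psi_2$ by globally defined convex functions with bounded Lipschitz gradients, without changing them near $\overline\Omega$. The gradient $\nabla\psi_1$ can be taken $\mu$-Lipschitz. Both functions are nonnegative, since their values and gradients vanish at $0$. Put
$$\varphi=\psi_1+\ell,\qquad h=\psi_2-\ell+\tfrac12(\|x\|-R-5)_+^2.$$
Then $h$ is coercive and $h(0,0,1)<0$. On $C$ we have $\ell\ge0$, hence $\varphi\ge0$. So every point of $\Omega$, including $0$, solves (1). This proves assertions 1 and 2.

Near a zero of $\nabla h$ we have $h<0$ and $\nu=0$, so $T$ is continuous. As $\|x\|\to\infty$, we have $h=\frac12\|x\|^2+O(\|x\|)$ and $\nabla h=x+O(1)$, while $A$ is bounded. Thus $\nu=\frac12+O(1/\|x\|)$, which proves assertion 3. □

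**Theorem 3.6.** *Fix $\lambda>0$, $\mu\in(0,1)$, $\theta\ge0$, $f(x)=kx$ with $0\le k<1$, and $\{\beta_n\}$ satisfying (A3). Let $Y:\mathbb R^m\to\mathbb R^m$ be smooth, with $\langle Y(\xi),\xi\rangle<0$ whenever $\|\xi\|=R$. For the convex program of Lemma 3.5 there are $M,N_0$ with the following property.*

*For every $N\ge N_0$ and $\|\bar\xi\|\le R$, there is a nonempty open set of starting pairs $(x_0,x_1)$ whose runs admit points $\xi_n$, with $\xi_N=\bar\xi$ and $\|\xi_n\|\le R$, such that*

$$\|x_n-\iota(\xi_n)\|\le M\beta_n^{1/2},\qquad\|\xi_{n+1}-\xi_n-\beta_nY(\xi_n)\|\le M\beta_n^{3/2}\qquad(n\ge N).\tag{18}$$

*These runs satisfy $\operatorname{dist}(x_n,S)\to0$ and $\liminf\|x_n-x^\dagger\|\ge1$.*

**Proof.** Consider a run with $x_N\in\mathcal B_N(\iota(\bar\xi))$, and write $q_n=\iota(\xi_n)$ in Theorem 3.4. Choose $\tau>0$ with $\langle Y(\xi),\xi\rangle\le-\tau$ for $R-\tau\le\|\xi\|\le R$. For large $n$, (12) shows that $\|\xi_n\|$ decreases in this shell and that every step is shorter than $\tau$. Hence $\xi_n$ never leaves the ball, and (18) holds. The last assertions follow because $\iota(\xi_n)\in S$, $\|\iota(\xi_n)\|\ge1$ and $x^\dagger=0$.

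It remains to reach $\mathcal B_N(\iota(\bar\xi))$ from time $1$. The inertial term is the projection of $\theta(x_n-x_{n-1})$ onto the ball of radius $\beta_n^2$ about $0$, so it is continuous and bounded. By Lemma 3.5, $x_N$ is a continuous function of $(x_0,x_1)$ of the form
$$x_N=x_1\prod_{n=1}^{N-1}\Big(k\beta_n+\frac{1-\beta_n}2\Big)+\text{a bounded function}.$$
The product is positive. By Brouwer's theorem, $x_1\mapsto x_N$ is surjective for each $x_0$. The preimage of the open ball is therefore open and nonempty. □

**Remark 3.7.** These problems satisfy every hypothesis of [5, Theorem 3.13], so that theorem is false. The stopping test does not change this. By (12) it is never met for $n\ge N$, and restarting the count at $N$ gives admissible parameters.

**Remark 3.8.** Both the half-space and Tseng's correction matter here. With exact projections, the iterates converge to $0$ on the same problems by [5, Theorem 3.7]. If the correction is dropped for data of the form (13), the middle block of $DT$ is $I-J-K$ and $\Gamma=-\frac12\|V\|^2\nabla\sigma$. Then $X$ is the orthogonal projection of $F$, as in [9]. With the correction, the leading variations of $J$ and $K$ cancel in the stability matrix (16) but add in the drift (15).

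Suppose that a bounded run approaches $S$ and that $h$ is $C^1$. Since $T$ is continuous and fixes $S$, we have $\|x_{n+1}-x_n\|\to0$. The cluster set is therefore a continuum. Our last theorem shows that, when the dimension is unrestricted, it can have any such shape.

**Theorem 3.9.** *Use the parameters (2), and let $Z\subset\mathbb R^l$ be a continuum. There is a convex program in $\mathbb R^{2l+5}$ as in Lemma 3.5, and a nonempty open set of starting pairs, for which the cluster set of Algorithm 1.1 is an isometric copy of $Z$ contained in $S$.*

**Proof.** By connectedness, any two points of $Z$ are joined by finite chains in $Z$ with arbitrarily small steps. Concatenate finer and finer chains through finer and finer finite nets. This gives a sequence $z_0,z_1,\dots$ in $Z$ with cluster set $Z$ and $\|z_{i+1}-z_i\|\to0$.

Fix a smooth function $\phi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Put $g(i+\tau)=z_i+\phi(\tau)(z_{i+1}-z_i)$ for $0\le\tau\le1$. Every derivative of $g$ is bounded, $g'(\tau)\to0$, and the cluster set of $g(\tau)$ as $\tau\to\infty$ is $Z$.

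For $\xi=(\hat\xi,\varrho)\in\mathbb R^l\times\mathbb R$, define
$$Y(\xi)=e^{-1/\varrho}\big(g(1/\varrho)-\hat\xi,\ -\varrho^2\big)\quad(\varrho>0),\qquad Y(\xi)=0\quad(\varrho\le0).$$
This field is smooth. Let $\mathcal D=\{\xi:\operatorname{dist}(\hat\xi,\operatorname{conv}Z)\le1,\ 0<\varrho\le1\}$. Modify $Y$ outside a ball containing $\mathcal D$ so that it equals $-\xi$ far away. Apply Theorem 3.6 with $m=l+1$, a large $R$ and $\bar\xi=(g(1),1)$. Take $N\ge\max\{N_0,3\}$ so large that
$$\delta_n:=M\beta_n^{1/2}(3+4\ln n)^3\le\tfrac14\qquad(n\ge N).$$

Put $\tau_n=1/\varrho_n$ and $\kappa_n=\beta_ne^{-\tau_n}$. We claim that, for $n\ge N$,

$$\xi_n\in\mathcal D,\qquad e^{\tau_n}\le3+4\sum_{i=N}^{n-1}\beta_i\le3+4\ln n.\tag{19}$$

This holds at $N$. If it holds at $n$, the error $M\beta_n^{3/2}$ in (18) is at most $\delta_n\kappa_n\varrho_n^2$. Since $\kappa_n\le\frac14$, it follows that $\varrho_{n+1}>0$ and

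$$\tfrac12\kappa_n\le\tau_{n+1}-\tau_n\le2\kappa_n,\qquad\|\hat\xi_{n+1}-(1-\kappa_n)\hat\xi_n-\kappa_ng(\tau_n)\|\le\delta_n\kappa_n.\tag{20}$$

Hence $\xi_{n+1}\in\mathcal D$ and $e^{\tau_{n+1}}\le e^{\tau_n}(1+4\kappa_n)=e^{\tau_n}+4\beta_n$. This proves (19).

By (19), $\sum\kappa_n=\infty$. So $\tau_n$ increases to infinity with steps tending to zero, and $\{g(\tau_n)\}$ has cluster set $Z$. By (20),
$$\|\hat\xi_{n+1}-g(\tau_{n+1})\|\le(1-\kappa_n)\|\hat\xi_n-g(\tau_n)\|+\kappa_n\Big(\delta_n+2\sup_{\tau\ge\tau_n}\|g'(\tau)\|\Big).$$
Lemma 2.1 gives $\hat\xi_n-g(\tau_n)\to0$. By (18), the cluster set of $\{x_n\}$ is $\iota(Z\times\{0\})\subset S$. □

## 4 Examples

The following problems use the parameters (2). Their behavior is derived from Section 3 rather than computed numerically.

**Problem 1.** The hypotheses of Theorem 3.4 already hold for a linear objective over the Lorentz cone. Write $x=(x^1,x^2,x^3)$, and let $h(x)=\|(x^1,x^2)\|-x^3$ and $\lambda A\equiv(-1,0,1)$. Then $S=\{(t,0,t):t\ge0\}$ and $x^\dagger=0$. For $t$ near $\frac12$, formula (4) gives
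$$v=(0,1,0),\quad\sigma=\frac1t-2,\quad\Gamma=\frac{(1,0,1)}{4t^2},\quad a=\frac4{5t},\quad c=\frac{16t^3}5.$$
The third eigenvalue is $0$. The set $\Sigma$ is the single point $q=(\frac12,0,\frac12)$. There $\Phi_{20}=\frac32(1,0,-1)$, and
$$T(q+uv+u^2\Phi_{20})=\big(\tfrac12+\tfrac52u^2,\ -u+8u^3,\ \tfrac12-\tfrac12u^2\big)+O(u^4).$$
Thus $\chi=8$ and $\Delta=\frac{32}5+\frac{12}5-\frac{16}5-\frac12>0$. For large $N$, every run with $x_N\in\mathcal B_N(q)$ converges to $q\neq x^\dagger$.

**Problem 2.** Prescribe finitely many distinct real numbers $\xi^{(i)}$. Choose an inward-pointing field on an interval with $Y(\xi)=\xi^{(i)}-\xi$ near each $\xi^{(i)}$. For $\bar\xi=\xi^{(i)}$ and large $N$, induction and (18) give
$$|\xi_{n+1}-\xi^{(i)}|\le(1-\beta_n)|\xi_n-\xi^{(i)}|+M\beta_n^{3/2}.$$
So one convex program in $\mathbb R^5$ has each $\iota(\xi^{(i)})$ as the limit of an open set of runs. By (16), the solutions $(0,s,0,0)$ with $s$ slightly above $1$ are linearly stable transversally to $S$. They have smaller norm than any of these limits with $\xi^{(i)}\neq0$.

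**Problem 3.** On $\mathbb R^2=\mathbb C$, take $Y(\xi)=(1-|\xi|^2+\mathrm i)\xi$, $R=2$ and $\bar\xi=1$. Near the unit circle, (18) gives
$$\big||\xi_{n+1}|-1\big|\le(1-\beta_n)\big||\xi_n|-1\big|+O(\beta_n^{3/2}),\qquad\arg\frac{\xi_{n+1}}{\xi_n}=\beta_n+O(\beta_n^{3/2}).$$
For large $N$, an open set of runs in $\mathbb R^7$ therefore satisfies
$$x_n=\iota\big(e^{\mathrm i(\ln n+\phi_0)}\big)+o(1),$$
with $\phi_0$ depending on the run. The iterates travel forever around a circle of minimizers.

## 5 Conclusion

Replacing the feasible set by a subgradient half-space can destroy viscosity selection in Tseng's method even when the iterates approach the solution set. Under (A1)–(A3) and (B1)–(B3), oscillations of size $\sqrt{\beta_n}$ produce a drift as large as the viscosity term. Suitable convex programs turn the resulting motion into any prescribed smooth inward-pointing flow on a ball. The open sets of starting points obtained here may be small. We make no claim about other runs, or about runs in which the adaptive rule changes the step size.
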